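# A short proof of the convergence conditions for Newton-type methods applied to piecewise smooth equations with nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a $PC^1$-equation over a closed set, with selection functions having locally Lipschitz-continuous derivatives. Fischer, Herrich, Izmailov and Solodov proved that the four convergence assumptions of the LP-Newton method hold at a solution if every active selection function satisfies a local error bound on the feasible set and its nearby feasible zeros solve the equation. We give a shorter, self-contained proof under the same hypotheses. All four assumptions are read off one chain of inequalities, and the only preparation is a pigeonhole argument. We also prove the resulting local quadratic convergence of the LP-Newton method, and of the constrained Levenberg–Marquardt method with a regularization parameter between the orders of the squared residual and the residual.

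**Keywords** Complementarity system · Piecewise smooth equation · Error bound · Nonisolated solution · LP-Newton method · Levenberg–Marquardt method

## 1 Introduction

This paper deals with the local convergence of Newton-type methods for problems such as the *complementarity system*

$$a(z)=0,\quad b(z)\ge 0,\quad c(z)\ge 0,\quad d(z)\ge 0,\quad c(z)^\top d(z)=0, \tag{1}$$

where $a:\mathbb R^n\to\mathbb R^p$, $b:\mathbb R^n\to\mathbb R^q$ and $c,d:\mathbb R^n\to\mathbb R^r$ have locally Lipschitz-continuous derivatives. The methods operate on a constrained equation

$$F(z)=0\quad\text{s.t.}\quad z\in\Omega, \tag{2}$$

with $F:\mathbb R^n\to\mathbb R^m$ continuous and $\Omega\subseteq\mathbb R^n$ closed. System (1) takes this form for

$$F(z):=\begin{pmatrix}a(z)\\ \min\{c(z),d(z)\}\end{pmatrix},\qquad \Omega:=\{z\mid b(z)\ge0,\ c(z)\ge0,\ d(z)\ge0\}, \tag{3}$$

with the componentwise minimum. Solutions may be nonisolated, and $F$ may be nondifferentiable at them.

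Given an iterate $s\in\Omega$ and a matrix $G(s)$ playing the role of the Jacobian, write

$$\Lambda_s(z):=F(s)+G(s)(z-s).$$

The LP-Newton method [3] obtains the next iterate $z$ from

$$\min_{z,\gamma}\ \gamma\quad\text{s.t.}\quad z\in\Omega,\quad \|\Lambda_s(z)\|\le\gamma\|F(s)\|^2,\quad \|z-s\|\le\gamma\|F(s)\|. \tag{4}$$

The constrained Levenberg–Marquardt method [2, 8] chooses a regularization parameter $\mu(s)>0$ and solves

$$\min_z\ \|\Lambda_s(z)\|^2+\mu(s)\|z-s\|^2\quad\text{s.t.}\quad z\in\Omega. \tag{5}$$

Both methods stop if $F(s)=0$. Facchinei, Fischer and Herrich [2, 3] established their local quadratic convergence under four abstract assumptions. The main theorem of Fischer, Herrich, Izmailov and Solodov [4, Theorem 2] derives these assumptions, for piecewise smooth $F$, from error bounds for the individual pieces and a compatibility property of $\Omega$.

Our aim is a simpler proof of that theorem. In [4], it is assembled from six propositions (Propositions 1–5 and 7). The argument passes through two auxiliary conditions, projects onto the zero set of a piece in three separate proofs, and imports Hager's theorem [6] on the Lipschitz continuity of piecewise smooth functions. We keep the projection and the Taylor estimate, which are due to [3, 4] in this context. However, we let the current point $s$ select the piece and project an *arbitrary second point* $z$. The result is one chain of inequalities, (8) below, from which all four assumptions can be read off. The auxiliary conditions disappear, and a pigeonhole argument replaces Hager's theorem.

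The closest later work known to us is [7], which treats the piecewise Levenberg–Marquardt method, including inexact subproblems, under error bounds for the active selections. An extension of the abstract framework in terms of a scalar residual is presented in [5]. Our step-by-step comparison is with [4], as we have not examined the full texts of [5, 7]. The last expression in (8) has the form of Nesterov's upper model for smooth equations [10]; see also [9].

Section 2 recalls the four assumptions and proves that they give quadratic convergence. Section 3 contains the proof of the main theorem, which uses only the definitions from Sect. 2. Section 4 applies it to (1). No result from the literature is invoked in any proof. For ease of comparison, assumptions, conditions and theorems carry the numbers of their counterparts in [4].

Throughout, $Z$ is the solution set of (2), and $z^*\in Z$ is fixed. Norms are arbitrary, $\operatorname{dist}[z,U]$ is the distance from $z$ to $U$, and $\mathscr B_\delta$ is the closed ball of radius $\delta$ around $z^*$. The Jacobian of $H$ is $JH$. We say that a method *converges locally quadratically* if, from every starting point in $\Omega$ close enough to $z^*$, it is well defined, and every sequence it generates either stops in $Z$ or converges Q-quadratically to a point of $Z$.

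## 2 The framework for local convergence

For $C>0$, let

$$\mathscr F(s,C):=\{z\in\Omega\mid \|\Lambda_s(z)\|\le C\|F(s)\|^2,\ \|z-s\|\le C\|F(s)\|\}.$$

The assumptions of [3], in the form used in [4], ask for positive constants $\delta,L,\omega,\Gamma,\kappa$ such that the following statements hold for every $s\in\mathscr B_\delta\cap\Omega$.

**Assumption 1** (*Growth of the residual*) $\|F(s)\|\le L\operatorname{dist}[s,Z]$.

**Assumption 2** (*Error bound*) $\operatorname{dist}[s,Z]\le\omega\|F(s)\|$.

**Assumption 3** (*Existence of a good step*) $\mathscr F(s,\Gamma)\neq\emptyset$.

**Assumption 4** (*Residual after a good step*) If $s\notin Z$, $\alpha\in[0,\delta]$, and $z\in\Omega$ satisfies $\|\Lambda_s(z)\|\le\alpha^2$ and $\|z-s\|\le\alpha$, then $\|F(z)\|\le\kappa\alpha^2$.

The results of this section go back to [2, 3], and the idea of treating both methods as members of one family comes from [2]. The proof is the classical summation of step lengths that are bounded by geometrically decreasing residuals.

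**Proposition 1** *Let Assumptions 1 and 4 hold, and let $C\ge1$ and $\varepsilon>0$. Any method that stops at points of $Z$, and moves from each $s\in(\mathscr B_\varepsilon\cap\Omega)\setminus Z$ to a point of $\mathscr F(s,C)$, converges locally quadratically.*

*Proof* We may assume that $\varepsilon\le\min\{\delta,1/(\kappa C)\}$. Define

$$V(s):=\|s-z^*\|+2C\|F(s)\|.$$

Let $s\in\Omega\setminus Z$ satisfy $V(s)\le\varepsilon$, and let $z$ be the next iterate. Assumption 4 with $\alpha:=C\|F(s)\|\le\varepsilon/2$ gives

$$\|F(z)\|\le\kappa C^2\|F(s)\|^2\le\tfrac12\|F(s)\|. \tag{6}$$

Together with $\|z-s\|\le C\|F(s)\|$, this yields $V(z)\le V(s)$.

By continuity, $V(z^0)\le\varepsilon$ for starting points $z^0$ near $z^*$. Hence all iterates $z^k$ stay in $\mathscr B_\varepsilon$, and (6) holds at every step. If the sequence is infinite, then

$$\sum_{j\ge k}\|z^{j+1}-z^j\|\le C\sum_{j\ge k}\|F(z^j)\|\le 2C\|F(z^k)\|.$$

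So it has a limit $z^\infty$, which lies in $Z$ because $\Omega$ is closed and $F(z^k)\to0$. By (6) and Assumption 1,

$$\|z^{k+1}-z^\infty\|\le2C\|F(z^{k+1})\|\le2\kappa C^3\|F(z^k)\|^2\le2\kappa C^3L^2\|z^k-z^\infty\|^2.\qquad\square$$

**Theorem 1** *Under Assumptions 1, 3 and 4, the LP-Newton method converges locally quadratically. So does the constrained Levenberg–Marquardt method if, for some $\sigma\ge1$,*

$$\sigma^{-1}\|F(s)\|^2\le\mu(s)\le\sigma\|F(s)\|^2\quad\text{for all } s\in(\mathscr B_\delta\cap\Omega)\setminus Z.$$

*Proof* For $s\in(\mathscr B_\delta\cap\Omega)\setminus Z$, consider the functions of $z$ given by

$$\xi:=\|\Lambda_s(z)\|/\|F(s)\|^2,\qquad \eta:=\|z-s\|/\|F(s)\|.$$

Then $\mathscr F(s,C)=\{z\in\Omega\mid\max\{\xi,\eta\}\le C\}$. Subproblem (4) minimizes $\max\{\xi,\eta\}$ over $\Omega$, while (5) minimizes $\xi^2+\nu\eta^2$ with $\nu:=\mu(s)/\|F(s)\|^2\in[\sigma^{-1},\sigma]$. Both objectives are continuous and coercive, so minimizers exist. Comparing a minimizer with a point of $\mathscr F(s,\Gamma)$ gives $\max\{\xi,\eta\}\le\Gamma$ in the first case, and $\max\{\xi,\eta\}^2\le\sigma(1+\sigma)\Gamma^2$ in the second. Proposition 1 applies with $C:=\max\{1,2\sigma\Gamma\}$. $\square$

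## 3 Verification of the assumptions for $PC^1$-functions

In this section, $F$ is a *$PC^1$-function*: it is continuous, and $F(z)\in\{F^1(z),\dots,F^\ell(z)\}$ for all $z\in\mathbb R^n$, with differentiable *selection functions* $F^i:\mathbb R^n\to\mathbb R^m$. As in [4], their derivatives are assumed to be locally Lipschitz-continuous. We set

$$\mathscr A(z):=\{i\mid F^i(z)=F(z)\},\qquad Z_i:=\{z\in\Omega\mid F^i(z)=0\},$$

and allow any choice of $G(s)\in\{JF^i(s)\mid i\in\mathscr A(s)\}$. The hypotheses of the main theorem are as follows.

**Condition 2** (*Error bounds on $\Omega$ for the active pieces*) For some $\delta_2,\omega_2>0$,

$$\operatorname{dist}[s,Z_i]\le\omega_2\|F^i(s)\|\quad\text{whenever } i\in\mathscr A(z^*)\text{ and } s\in\mathscr B_{\delta_2}\cap\Omega.$$

**$\Omega$-property** For some $\delta_\Omega>0$, we have $Z_i\cap\mathscr B_{\delta_\Omega}\subseteq Z$ whenever $i\in\mathscr A(z^*)$.

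We need one preparatory estimate. It is a weak form of the known Lipschitz property [6], and the argument may well be folklore. Giving up a factor $\ell$ in the constant, which is harmless here, makes the proof immediate.

**Proposition 2** *If $F(\bar z)=0$ and all selection functions are $M$-Lipschitz on the segment joining $\bar z$ and $z$, then $\|F(z)\|\le\ell M\|z-\bar z\|$.*

*Proof* By the intermediate value theorem, the segment contains points $u^0,\dots,u^\ell$ with $\|F(u^j)\|=\frac j\ell\|F(z)\|$. Two of these $\ell+1$ points, say $u^j$ and $u^k$ with $j<k$, share an active index $i$. Hence

$$\tfrac1\ell\|F(z)\|\le\|F^i(u^k)\|-\|F^i(u^j)\|\le M\|z-\bar z\|.\qquad\square$$

We can now prove the main theorem of [4].

**Theorem 2** *Let $F$ be a $PC^1$-function whose selection functions have locally Lipschitz-continuous derivatives, and let $G$ be as above. Then Condition 2 and the $\Omega$-property imply Assumptions 1–4.*

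*Proof* By continuity, we can choose $\delta>0$ with $4\delta\le\min\{\delta_2,\delta_\Omega\}$ and $\mathscr A(s)\subseteq\mathscr A(z^*)$ for all $s\in\mathscr B_{4\delta}$. The Jacobians are bounded and Lipschitz-continuous on this ball. So there is $M>0$ such that, for all $i$ and all $s,z\in\mathscr B_{4\delta}$,

$$\begin{aligned}\|F^i(z)-F^i(s)\|&\le M\|z-s\|,\\ \|F^i(z)-F^i(s)-JF^i(s)(z-s)\|&\le M\|z-s\|^2.\end{aligned} \tag{7}$$

Take any $s,z\in\mathscr B_{2\delta}\cap\Omega$, and $i\in\mathscr A(s)$ with $G(s)=JF^i(s)$. Then $\Lambda_s$ is the linearization of $F^i$ at $s$. The closed sets $Z$ and $Z_i$ contain $z^*$, so their points nearest to $z$ lie in $\mathscr B_{4\delta}$. If $\bar z$ is such a point of $Z_i$, then

$$\boxed{\ \frac{\|F(z)\|}{\ell M}\le\operatorname{dist}[z,Z]\le\|z-\bar z\|\le\omega_2\|F^i(z)\|\le\omega_2\big(\|\Lambda_s(z)\|+M\|z-s\|^2\big).\ } \tag{8}$$

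The four inequalities follow, in order, from Proposition 2 applied to a nearest point of $Z$, the $\Omega$-property, Condition 2, and (7).

If $s$, $z$ and $\alpha$ are as in Assumption 4, then $z\in\mathscr B_{2\delta}$, and the two ends of (8) give $\|F(z)\|\le\ell M\omega_2(1+M)\alpha^2$. This is Assumption 4.

Now put $z=s$, so that $F^i(z)=F(s)$. The first inequality in (8) is Assumption 1, and the next two give Assumption 2. Finally, $\|\bar z-s\|\le\omega_2\|F(s)\|$ by (8), while $F^i(\bar z)=0$ and (7) give

$$\|\Lambda_s(\bar z)\|\le M\|\bar z-s\|^2\le M\omega_2^2\|F(s)\|^2.$$

Thus $\bar z\in\mathscr F(s,\max\{\omega_2,M\omega_2^2\})$, which is Assumption 3. $\square$

Theorems 1 and 2 together give local quadratic convergence of both methods.

We close the section with a supplement that is not needed for the above. The chain (8) also covers regularization parameters as large as $\|F(s)\|$. For smooth $F$ and convex $\Omega$, such parameters are known to give quadratic convergence [1, 9]; for the piecewise smooth method, see [7]. The following argument only compares objective values, so it needs neither convexity of $\Omega$ nor optimality conditions for (5).

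**Proposition 3** *Under the hypotheses of Theorem 2, the constrained Levenberg–Marquardt method converges locally quadratically if, for some $\sigma\ge1$ and all $s\in\Omega\setminus Z$ near $z^*$,*

$$\sigma^{-1}\|F(s)\|^2\le\mu(s)\le\sigma\|F(s)\|.$$

*Proof* Let $z$ be a solution of (5), which exists by coercivity. Put $t:=\|F(s)\|$, $e:=\|\Lambda_s(z)\|$ and $\mu:=\mu(s)$. The constants in $O(\cdot)$ below are independent of $s$ near $z^*$ and of the choice of $z$.

Comparing $z$ with a point of $\mathscr F(s,\Gamma)$, we obtain

$$e^2+\mu\|z-s\|^2\le\Gamma^2(t^4+\mu t^2)\le(1+\sigma)\Gamma^2\mu t^2.$$

Hence $\|z-s\|=O(t)$ and $e=O(t)$. In particular, (8) applies for $s$ near $z^*$, and gives $\|z-\bar z\|=O(e+t^2)$. It follows that $\|\bar z-s\|=O(t)$, and then $\|\Lambda_s(\bar z)\|=O(t^2)$ by (7) and $F^i(\bar z)=0$. Comparing $z$ with $\bar z\in\Omega$ now yields

$$e^2\le\|\Lambda_s(\bar z)\|^2+\mu\big(\|\bar z-s\|+\|z-s\|\big)\|z-\bar z\|=O(t^4+t^2e).$$

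Therefore $e=O(t^2)$. So $z\in\mathscr F(s,C)$ for a fixed $C\ge1$, and Proposition 1 applies. $\square$

## 4 The case of complementarity systems

Let $F$ and $\Omega$ be given by (3). For $I\subseteq\{1,\dots,r\}$ with complement $I'$, define $F^I$ by replacing $\min\{c_j,d_j\}$ with $c_j$ for $j\in I$, and with $d_j$ for $j\in I'$. These are selection functions for $F$, and we use them to define $G$ and the sets $Z_I$ as in Sect. 3.

The function $F^I$ is active at $z^*$ exactly when $c_I(z^*)=0$ and $d_{I'}(z^*)=0$. The active sets $I$ thus correspond to the partitions of the bi-active indices, that is, of those $j$ with $c_j(z^*)=d_j(z^*)=0$.

**Condition 5** (*Piecewise error bound*) For some $\delta_5,\omega_5>0$, every $I$ active at $z^*$ and every $s\in\mathscr B_{\delta_5}$ satisfy

$$\begin{aligned}\operatorname{dist}[s,Z_I]\le\omega_5\big(&\|a(s)\|+\|c_I(s)\|+\|d_{I'}(s)\|+\|\min\{0,b(s)\}\|\\&+\|\min\{0,c_{I'}(s)\}\|+\|\min\{0,d_I(s)\}\|\big).\end{aligned}$$

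**Theorem 3** *For the reformulation (3) of (1), Condition 5 implies Assumptions 1–4. It also implies local quadratic convergence of the LP-Newton method, and of the constrained Levenberg–Marquardt method with $\mu$ as in Proposition 3.*

*Proof* On $\Omega$, the last three terms in Condition 5 vanish, and the first three are bounded by a constant multiple of $\|F^I(s)\|$. Hence Condition 2 holds. At a point of $Z_I$, each pair $c_j,d_j$ is nonnegative and contains a zero. So $Z_I\subseteq Z$, which gives the $\Omega$-property. Now apply Theorems 2 and 1 and Proposition 3. $\square$

## 5 Concluding remarks

The main theorem of [4] follows, with unchanged hypotheses, from a pigeonhole argument and the single chain (8). The assumptions concerning the current iterate are obtained by taking $z=s$, and the assumption concerning the next iterate by leaving $z$ free. The same chain handles the larger Levenberg–Marquardt parameters of Proposition 3.

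We have not revisited the sufficient conditions for the piecewise error bound in [4, Sects. 6 and 7], namely noncriticality of the multiplier for KKT systems and a constant rank condition for generalized Nash equilibrium problems. They can be combined with Theorem 3 as they stand.
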